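# Open-Loop Tracking Control for Second-Order State Constrained Pure-Feedback Systems: When Input Delay Costs Only a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when large inputs can remove the effect of an input delay on tracking accuracy while all states stay in a fixed box. The plants are known second-order pure-feedback systems with bounded disturbances in both equations. Their asymptotic gains for positive and negative inputs may differ. The reference is recurrent and known in advance, and the output starts on it. If the two gains coincide, as in strict-feedback systems, every positive delay imposes an error that no causal controller can remove. The same holds if a certain scalar differential inequality has a strict solution at some reference level. Suppose instead that, at every reference level, the inequality has no solution and the gain ratio has a nondegenerate interior extremum. For unmatched disturbances below a positive bound, the optimal error with delay $\tau$ and large input amplitude $U$ is then of exact order $1/U+\min\{\tau,(\ln U)/U\}$. The order $(\ln U)/U$ is attained for every delay by an open-loop input with three values. When the gain ratio is unimodal, the critical disturbance bound is determined exactly. Two examples are solved in closed form.

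## 1 Introduction

Pure-feedback systems are triangular systems in which the input need not enter affinely. They are usually brought to strict-feedback form by the implicit function theorem and the Mean Value Theorem [2]. On this basis, [3] enforced full state constraints with barrier Lyapunov functions, and [4] obtained prescribed performance without approximators. In these designs the non-affine dependence on the input is an obstacle to be dominated.

Input delay is classically treated by prediction [5]. For linear plants, [6] showed that every stabilizing controller has an observer–predictor structure. A predictor cannot account for the disturbance that acts while a command is in transit, and recent nonlinear guarantees contain corresponding margins. [7] enforced state and input constraints with margins that depend on the prediction error. [8] obtained prescribed performance for small delays, up to a correction term that depends on the delay. Wu and Wang [1] considered state constrained pure-feedback systems with input delay and bounded disturbances. Using a Padé model and the reduction to strict-feedback form, they asserted that the effect of the delay can be eliminated and the tracking error made arbitrarily small.

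An input that uses no measurement is only shifted in time by a delay. Vibrational control stabilizes systems with such inputs [9], including systems with nonlinear actuation [10] and with time lags [11]. [12] studied contraction induced by open-loop inputs. [13] bounded the state of a vibrationally stabilized system in terms of an additive disturbance. [14] combined dither with undelayed output measurements to track references at relative degree one. To our knowledge, these results do not provide arbitrarily accurate open-loop rejection of an unmatched disturbance of fixed size under fixed state constraints.

We therefore ask: *for which pure-feedback plants is the objective of [1] attainable with the true delay, and does the reduction to strict-feedback form preserve the answer?* It does not. For plants of order two, in the setting of Section 2, the optimal error behaves as follows as the input amplitude $U$ tends to infinity.

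| Case | Optimal error |
|---|---|
| No delay | of order $1/U$ |
| Fixed delay; some reference level is *cooperative*, as for every strict-feedback plant | bounded away from zero |
| Fixed delay; all levels are *regenerative*; unmatched disturbance below a positive bound | of order $(\ln U)/U$, attained in open loop |

Under a nondegeneracy condition, the two structural conditions are complementary up to one value of a natural parameter. For unimodal gain ratios we find the exact disturbance bound. For order three or more, the objective is unattainable even without delay. Unlike [1], our design requires a model, in particular the two asymptotic input gains. The lower bounds hold for all causal controllers, including those that know the plant.

The design makes the plant alternately erase and amplify a small signal. This is the principle of the superregenerative receiver [15] and of clocked comparators. We also borrow the viewpoint of ensemble control [16], the notion of a control set [17], the construction of storage functions by an infimum over paths [18], and comparison arguments for cooperative systems [19].

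Section 2 formulates the problem and proves three lemmas. Section 3 constructs the input. Section 4 proves the upper and lower bounds. Section 5 contains the examples, and Section 6 concludes.

## 2 Problem Statement and Preliminaries

Consider the system
$$
\dot x_1=f_1(x)+d_1(t),\qquad \dot x_2=f_2(x,u(t-\tau))+d_2(t), \tag{1}
$$
with output $x_1$. The state must remain in $X=[-k_{c1},k_{c1}]\times J$, where $J=[-k,k]$. Write $w(t)=u(t-\tau)$, $u^\pm=\max\{\pm u,0\}$, and $e=x_1-y_d$, where $y_d$ is the reference. The following assumptions hold throughout.

**Assumption 1.** We have
$$
f_2(x,u)=g_+(x)u^+-g_-(x)u^-+r(x,u).
$$
The functions $f_1,g_+,g_-$ are smooth on $\mathbb R^2$, with $\partial_2f_1>0$ and $g_\pm>0$. The function $r$ is continuous. On compact sets of $x$ it is bounded and Lipschitz in $x$, uniformly in $u\in\mathbb R$.

**Assumption 2.** The reference is $C^2$ with bounded derivatives, and $\sup|y_d|<k_{c1}$. It is recurrent: every point of
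$$
\Omega=\overline{\{(y_d(t),\dot y_d(t)):t\ge0\}}
$$
is approached along a sequence of times tending to infinity. The initial state is $x(0)=(y_d(0),c)$ with $|c|<k$.

**Assumption 3.** The disturbances are arbitrary measurable functions with $|d_i|\le D_i$, where $D_2>0$ and
$$
0<D_1<D_0:=\min_{(y,v)\in\Omega}\min\{f_1(y,k)-v,\ v-f_1(y,-k)\}.
$$

Constant and periodic references are recurrent. If $D_1>D_0$, a constant disturbance repeatedly overpowers every admissible value of $x_2$, so arbitrarily accurate tracking fails even without delay.

A *controller* is any map $d\mapsto w$, with $w$ measurable and $|w|\le U$, such that disturbances that agree on $[0,t]$ produce inputs that agree on $[0,t+\tau]$. Thus a controller may know the plant, the whole reference and the past disturbance, and it chooses the initial input history. It is *safe* if $x(t)\in X$ for all $t$ and $d$. Our objective is to determine
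$$
E(\tau,U)=\inf_{\text{safe controllers}}\ \sup_d\ \limsup_{t\to\infty}|e(t)|,
$$
with $E=\infty$ if no controller is safe.

The first coordinates $y$ of the points of $\Omega$ are called the *reference levels*. Put $\rho=\ln(g_+/g_-)$. At a fixed level $y$, define
$$
\alpha_\pm(\xi)=\partial_1\ln g_\pm(y,\xi),\qquad \beta_\pm(\xi)=\partial_2\ln g_\pm(y,\xi),
$$
and consider the following inequality for a scalar function $\sigma$:
$$
\alpha_-+\beta_-\sigma\ \le\ \sigma'\ \le\ \alpha_++\beta_+\sigma\qquad\text{a.e. on }J. \tag{2}
$$

**Definition 1.** The level $y$ is *regenerative* if $\partial_2\rho(y,\cdot)$ has a simple zero in $(-k,k)$ and (2) has no Lipschitz solution.

It is *cooperative* if, on a neighborhood of $\{y\}\times J$, there is a smooth coordinate $z=Z(x)$ with $\partial_2Z>0$ for which the gains $G_\pm=g_\pm\partial_2Z$, as functions of $(x_1,z)$, satisfy
$$
\partial G_+/\partial x_1\ge0\ge\partial G_-/\partial x_1 .
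$$

**Lemma 1.**

(i) A level is cooperative if $g_+\equiv g_-$, or if (2) has a smooth solution with strict inequalities on $J$, or if $\partial_2\rho(y,\cdot)$ has no zero in $J$.

(ii) A level is regenerative if $\partial_1\rho<0$ at some simple interior zero of $\partial_2\rho(y,\cdot)$.

(iii) Suppose that at each reference level all zeros of $\partial_2\rho(y,\cdot)$ in $J$ are simple and interior. Replace the gains by $g_\pm e^{\pm\theta x_1}$. For all $\theta\in\mathbb R$ with at most one exception, either every reference level is regenerative or some reference level is cooperative.

*Proof.* (i) If $g_+\equiv g_-$, take $Z=\int_0^{x_2}d\xi/g_+(x_1,\xi)$, so that $G_\pm=1$.

Given a strict solution, take $Z=x_2-\sigma(x_2)(x_1-y)$. On $x_1=y$,
$$
\partial G_\pm/\partial x_1=g_\pm(\alpha_\pm+\beta_\pm\sigma-\sigma'),
$$
and the strict signs persist nearby.

If $\partial_2\rho$ has no zero, take $\sigma=K\sqrt{g_+g_-}$. The two margins in (2) are $\pm\alpha_\pm+\sigma\partial_2\rho/2$. Both are positive when $|K|$ is large and $K$ has the sign of $\partial_2\rho$.

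(ii) By continuity, (2) implies $\partial_1\rho+\sigma\partial_2\rho\ge0$ everywhere on $J$. This fails at the given zero.

(iii) The replacement changes $\alpha_\pm$ to $\alpha_\pm\pm\theta$ and leaves $\beta_\pm$ unchanged. Suppose some level is not regenerative at $\theta$. Then either $\partial_2\rho$ has no zero there, or (2) has a Lipschitz solution. In the latter case, smoothing that solution gives a strict solution for each $\theta'>\theta$. In both cases the level is cooperative for all $\theta'>\theta$, so there cannot be two exceptions. ∎

Large inputs are described by the *frozen system* $\xi'=\pm g_\pm(y,\xi)$. A *word* is a finite list of signs with durations. A *path* is a finite sequence of points in $(-k,k)$. At each level, a path determines the word that drives $\xi$ monotonically from each point to the next.

To *execute* a word is to apply $w=\pm U$ for its durations divided by $U$. In the time variable $Ut$, the state then obeys $x_2'=\pm g_\pm(x)+O(1/U)$. Suppose that the word has bounded length, that its frozen trajectory $\xi$ at level $y$ stays in a fixed compact subinterval of $(-k,k)$, and that $|x_1-y|\le\eta$ during execution. Gronwall's inequality gives
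$$
|x_2-\xi|\le C\big(|x_2-\xi|_{\rm initial}+\eta+1/U\big), \tag{3}
$$
provided that the right side is small. In particular, $x_2$ stays inside $J$.

Now keep the word of a path fixed, and perturb the level and the initial point. By the variational equation, the slope $s=\delta\xi/\delta y$ satisfies
$$
ds/d\xi=\alpha_\pm+\beta_\pm s, \tag{4}
$$
with the plus sign on rising arcs and the minus sign on falling arcs. Each path therefore acts on slopes by an increasing affine map $s\mapsto\Lambda s+B$.

**Lemma 2.** At a regenerative level there are two closed paths based at $c$ whose multipliers satisfy $\Lambda_s<1<\Lambda_u$ and whose fixed slopes satisfy $\sigma_s<\sigma_u$.

*Proof.* For $a<b$, the path $a\to b\to a$ has multiplier $e^{\rho(y,b)-\rho(y,a)}$. Since $\rho(y,\cdot)$ is not monotone, multipliers both above and below one occur. Repeat such paths sufficiently often and connect them to $c$. This gives closed paths at $c$ with a contracting map $A_0$ and an expanding map $A_u$. Let their fixed points be $s_0$ and $\sigma_u$.

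Suppose that $A(s_0)\ge\sigma_u$ for the map $A$ of every closed path at $c$. Define
$$
\sigma(\xi)=\inf\{A(s_0):A\text{ is the map of a path from }c\text{ to }\xi\}.
$$
This is finite, because any such path can be closed by one fixed arc. Let $P_\pm(\xi',\xi)$ be the transition maps of (4). Appending an arc from $\xi$ to $\xi'$, or from $\xi'$ to $\xi$, gives
$$
P_-(\xi',\xi)\,\sigma(\xi)\le\sigma(\xi')\le P_+(\xi',\xi)\,\sigma(\xi)\qquad(\xi<\xi').
$$
Taking one of the two points equal to $c$ shows that $\sigma$ is bounded. The same inequalities then show that it is Lipschitz and satisfies (2), a contradiction.

Hence $A(s_0)<\sigma_u$ for some closed path. For large $j$, the map $A\circ A_0^j$ is a contraction with fixed point close to $A(s_0)$. Its path and the path of $A_u$ have the required properties. ∎

A *pair* is a point $(a,b)$ with $-k<a<b<k$. One pair *leads to* another at level $y$ if words, acting on both entries at once and keeping them in $(-k,k)$, bring the first arbitrarily close to the second. This relation is transitive by continuous dependence.

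A *class* is an open set of pairs with two properties. Each member leads to every other member, and the set contains all sufficiently short pairs in any given compact subinterval of $(-k,k)$.

A level is *unimodal* if $\partial_2\rho(y,\cdot)$ has exactly one zero in $J$, and this zero is simple and interior. If it is a maximum of $\rho$, put
$$
[a^*,b^*]=\{\xi\in J:\rho(y,\xi)\ge\max\{\rho(y,-k),\rho(y,k)\}\},\qquad
\Delta(a,b)=\int_a^b\frac{d\xi}{g_+(y,\xi)} .
$$
If it is a minimum, replace "$\ge\max$" by "$\le\min$" and $g_+$ by $g_-$. In both cases set
$$
\Delta^*=\Delta(a^*,b^*),\qquad \mathcal P^*(y)=\{(a,b):\Delta(a,b)<\Delta^*\}.
$$
Changing the signs of $x,u,d,y_d$ exchanges the two cases, so the proofs treat only the maximum.

**Lemma 3.** At a unimodal level, $\mathcal P^*(y)$ is a class. Every regenerative level has a class.

*Proof.* Use the coordinate $z=\Delta(0,\xi)$. The plus flow is translation, and the minus flow is $z'=-H(z)$, where $H=e^{-\rho}$ strictly decreases and then strictly increases. Call a pair *balanced* if $H(a)=H(b)$.

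For each gap $\delta\in(0,\Delta^*)$ there is exactly one balanced pair $(a_\delta,b_\delta)$, and these pairs are nested. A pair of gap $\delta$ has $H(b)>H(a)$ if it lies to the right of $(a_\delta,b_\delta)$, and $H(b)<H(a)$ if it lies to the left. Along the minus flow, $\delta'=H(a)-H(b)$.

A pair on the left reaches a balanced pair by translation. A pair on the right moves left under the minus flow, with decreasing gap. Until it is balanced we have $a>a_\delta\ge a_{\delta(0)}$, so it becomes balanced in finite time. The same argument in reverse time, with left and right exchanged, shows that every pair of $\mathcal P^*(y)$ is reached from a balanced pair.

It remains to connect balanced pairs. Let $a$ be the left end of one. Rapid alternation of the two signs approximates the flow $z'=H(a)-H(z)$. This flow fixes $a$ and moves every $b>a$ monotonically to the balanced partner of $a$.

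To enlarge a balanced pair, move $a$ to its target by the minus flow and then let $b$ converge. To shrink it, translate by less than the distance from $b$ to the right end of $J$, let $b$ converge, and repeat. This distance increases at each repetition, so finitely many steps suffice. Thus $\mathcal P^*(y)$ is a class.

At a regenerative level, apply this result to a small interval around a simple zero $\xi_0$ of $\partial_2\rho$. This gives a class $\mathcal P'$ of that interval. Consider all pairs that some word carries into $\mathcal P'$ and that some word reaches from $\mathcal P'$. They form an open set and lead to one another. The arcs from $a$ to $\xi_0$ and from $\xi_0$ to $a$ show that this set contains all sufficiently short pairs $(a,b)$ in any compact subinterval. ∎

For $(y,v)\in\Omega$ and a class $\mathcal P$ at level $y$, define
$$
D(\mathcal P;y,v)=\sup\ \min\Big\{\sum_i\omega_if_1(y,b_i)-v,\ \ v-\sum_i\omega_if_1(y,a_i)\Big\}. \tag{5}
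$$
The supremum is over finite families $(a_i,b_i)\in\mathcal P$ and positive weights $\omega_i$ with sum one. It is positive, because $f_1(y,\xi)=v$ has an interior solution and $\mathcal P$ contains short pairs around it. When all reference levels are unimodal, put
$$
D^*=\inf_{(y,v)\in\Omega}D(\mathcal P^*(y);y,v). \tag{6}
$$
If also $\rho(y,k)=\rho(y,-k)$ at every reference level, then $\mathcal P^*(y)$ contains all pairs and $D^*=D_0$.

## 3 Controller Design

The input is a concatenation of short cycles. Fix $(y_0,v_0)\in\Omega$ with $y_0$ regenerative, a class $\mathcal P$ at $y_0$, and a number $D'$ with $D_1\le D'<D(\mathcal P;y_0,v_0)$. Put
$$
\varepsilon=M(\ln U)/U .
$$
We design a cycle starting at any time $t_0$ at which $(y_d,\dot y_d)$ lies in a small neighborhood $\mathcal N$ of $(y_0,v_0)$. One input must serve all disturbances and all starting states with
$$
|e|\le\varepsilon,\qquad |x_2-c|\le\sqrt\varepsilon . \tag{7}
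$$

All constants below are independent of $M,U,t_0$, the starting state and the disturbance. After they are fixed, we take $\mathcal N$ small, then $M$ large, and finally $U$ large. The estimates are derived up to the first exit from $X$, and they show that no exit occurs.

Write $y=y_d(t_0)$, $p=e(t_0)$ and $q=x_2-c$. The input will depend on $y$ but not on $p$ or $q$. Let $V$ bound $|\dot x_1|+|\dot y_d|$ in $X$ for $|d_1|\le D_0$.

The words in one cycle will have total length $O(\ln U)$. Hence $x_1$ and $e$ move by at most
$$
\eta=C_0(\ln U)/U=C_0\varepsilon/M
$$
in total while words are being executed. For large $U$ we have $1/U\le\eta$, $\varepsilon^2\ln U\le\eta$ and $\varepsilon\le1/M$.

Take the two paths of Lemma 2 at $y_0$, and let $W_s,W_u$ be their words at level $y$. Apply $W_s$ or $W_u$ to the point $c+q$ in the system frozen at $y+p$, and denote the result by $c+\Phi_s(p,q)$ or $c+\Phi_u(p,q)$. These maps are smooth, also in $y$, and vanish at $(0,0)$.

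For $y$ near $y_0$, the inequalities $\Lambda_s<1<\Lambda_u$ and $\kappa:=\sigma_u-\sigma_s>0$ hold with uniform margins. The implicit function theorem gives fixed points
$$
q_s(p)=\sigma_sp+O(p^2),\qquad q_u(p)=\sigma_up+O(p^2).
$$

**Step 1 (reset).** Choose a small $\delta_0>0$ and $\lambda<1$ with $0<\partial_q\Phi_s\le\lambda$ for $|p|,|q|\le\delta_0$. Execute $W_s$ exactly $N_s=\lceil\ln U/\ln(1/\lambda)\rceil$ times. By (3) at level $y+p$, the successive values of $q$ satisfy
$$
|q_{j+1}-q_s(p)|\le\lambda|q_j-q_s(p)|+C\eta .
$$
Since $\lambda^{N_s}\le1/U$, this step ends with
$$
q=\sigma_sp+O(\eta). \tag{8}
$$

**Step 2 (amplification).** Let $\varphi=\Phi_u(0,\cdot)$. We use the classical Koenigs coordinate
$$
\chi=\lim_{j\to\infty}\Lambda_u^j\varphi^{-j}.
$$
Since $\varphi^{-1}$ contracts near zero, the derivatives converge as a product. Thus $\chi'(q)=1+O(|q|)$ and $\chi\circ\varphi=\Lambda_u\chi$ on a neighborhood of zero, uniformly in $y$.

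Fix a small $\delta_1>0$, and let $N_u$ be the largest integer such that
$$
A:=\Lambda_u^{N_u}\kappa\varepsilon\le\delta_1 .
$$
Then $N_u=O(\ln U)$. Execute $W_u$ exactly $N_u$ times. Let $q_j$ be the value of $q$ after $j$ executions, and put $\zeta_j=\chi(q_j-q_u(p))$. By (8), $\zeta_0=-\kappa p+O(\eta)$.

Smoothness gives $\Phi_u(p,q_u(p)+s)-q_u(p)=\varphi(s)+O(\varepsilon|s|)$. Together with (3), this yields
$$
\zeta_{j+1}=\Lambda_u(1+O(\varepsilon))\zeta_j+O(\eta)
$$
as long as $|\zeta_j|\le2\delta_1$. Summing the geometric series and using $N_u\varepsilon^2=O(\eta)$, we obtain
$$
\zeta_j=\Lambda_u^j\big(-\kappa p+O(\eta)\big).
$$
For $j\le N_u$ this has modulus at most $\delta_1(1+O(1/M))\le2\delta_1$, which closes the induction. The step therefore ends with
$$
x_2=\psi(p/\varepsilon)+O(1/M),\qquad \psi(s)=c+\chi^{-1}(-As). \tag{9}
$$
Thus $x_2$ has taken the value of a high-gain virtual control law, although the error was never measured.

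For small $\delta_1$, the function $\psi$ is decreasing and $2\delta_1$-Lipschitz on $[-1,1]$. Let $\bar\Lambda$ be an upper bound for $\Lambda_u$. The pair $(\psi(1),\psi(-1))$ belongs to the compact set
$$
K=\{(a,b):c-2\delta_1\le a,\ \ b\le c+2\delta_1,\ \ b-a\ge\delta_1/\bar\Lambda\}.
$$
We take $\delta_1$ small enough that $K\subset\mathcal P$.

**Step 3 (transport and pause).** By (5), choose pairs $(a_i,b_i)\in\mathcal P$, weights $\omega_i$ and $m>0$ with
$$
\sum_i\omega_if_1(y_0,a_i)-v_0+D'\le-2m,\qquad
\sum_i\omega_if_1(y_0,b_i)-v_0-D'\ge2m. \tag{10}
$$
Put $\nu=m/(6L)$, where $L$ is a Lipschitz constant of $f_1$ on $X$.

Each pair in $K$ has a word at level $y_0$ that brings it to distance less than $\nu$ from $(a_1,b_1),(a_2,b_2),\dots$ in turn, and finally brings both entries to distance less than $\delta_0/2$ from $c$. Call this word a *tour*, and its intermediate stops *stations*. A tour also serves all nearby pairs. By compactness, finitely many tours serve $K$, with all trajectories in one compact subinterval of $(-k,k)$.

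Select a tour for $(\psi(1),\psi(-1))$. Scalar flows preserve order, so every point $\psi(s)$ stays between the two entries. Let $\psi_i(s)$ be its position at station $i$. The functions $\psi_i$ have a Lipschitz constant $L_1$ common to all the tours. Put
$$
\vartheta=\min\{1/2,\ \nu/L_1\},\qquad h=\vartheta/(2V).
$$

Execute the tour, and at station $i$ apply $w=0$ for time $\omega_ih\varepsilon$. The pauses move $x$ by $O(\varepsilon)$. By (3) and (9), the actual and frozen trajectories differ by $O(1/M+|y-y_0|)$ throughout. For small $\mathcal N$ and large $M$, the step therefore ends with $|q|\le3\delta_0/4$, and
$$
|x_2-\psi_i(p/\varepsilon)|\le\nu\quad\text{during pause }i. \tag{11}
$$

**Step 4 (return).** Execute $W_s$ another $N_s$ times. Now $|x_1-y|=O(\varepsilon)$, so (3) at level $y$ gives $|q_{j+1}|\le\lambda|q_j|+C\varepsilon$. The cycle ends with $|q|=O(\varepsilon)\le\sqrt\varepsilon$.

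The cycle consists of $2N_s+N_u$ words of bounded length and one tour. This confirms the bound $O(\ln U)$ used to define $\eta$.

## 4 Stability Analysis and Feasibility Check

We first show that the cycles can be repeated. We then prove that their accuracy is optimal, and identify cases in which the delay cannot be overcome.

**Lemma 4.** If (7) holds at the start of a cycle, it holds at the end. During the cycle, $|e|\le2\varepsilon$ and $x\in X$.

*Proof.* The statements about $x_2$ were established in Section 3. During the cycle, $e$ changes by at most $Vh\varepsilon+\eta\le\vartheta\varepsilon$, provided that $M\ge2C_0/\vartheta$. Hence $|e|\le2\varepsilon$, and $|x_1|<k_{c1}$ for large $U$. If $|p|\le(1-\vartheta)\varepsilon$, the proof is complete.

Suppose that $p>(1-\vartheta)\varepsilon$. Then $|\psi_i(p/\varepsilon)-\psi_i(1)|\le\nu$, so (11) gives $|x_2-a_i|\le3\nu$ during pause $i$. Since $3L\nu=m/2$, for small $\mathcal N$ and large $U$ we have
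$$
\dot e\le f_1(y_0,a_i)-v_0+D'+m
$$
during that pause. By (10), the final error is at most $p-mh\varepsilon+\eta$. This is at most $\varepsilon$ when $M\ge C_0/(mh)$. The final error is also at least $p-\vartheta\varepsilon\ge0$. The case $p<-(1-\vartheta)\varepsilon$ is symmetric and uses the points $b_i$. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let every reference level be regenerative. There is $\bar D>0$ such that, whenever $D_1<\bar D$, there are $c_1,c_2,U_0>0$ with
$$
c_1\Big(\frac1U+\min\Big\{\tau,\frac{\ln U}{U}\Big\}\Big)\le E(\tau,U)\le c_2\Big(\frac1U+\min\Big\{\tau,\frac{\ln U}{U}\Big\}\Big) \tag{12}
$$
for all $\tau\ge0$ and $U\ge U_0$. For every delay, a safe open-loop input with values in $\{-U,0,U\}$ achieves $|e(t)|\le c_2(\ln U)/U$ for all $t\ge0$. If every reference level is also unimodal, one may take $\bar D=D^*$.

*Proof. Open-loop upper bound.* At each point of $\Omega$, choose a class by Lemma 3 and put $D'=D(\mathcal P;y_0,v_0)/2$. Cover $\Omega$ by finitely many of the resulting neighborhoods $\mathcal N$, and let $\bar D$ be the least of their numbers $D'$. In the unimodal case with $D_1<D^*$, use instead $\mathcal P^*(y_0)$ and $D'=D_1$.

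Choose $M$ and $U_0$ to serve the whole cover, and concatenate cycles from $t=0$. Each cycle lasts at least a fixed multiple of $\varepsilon$, so the cycles fill the time axis. By Lemma 4, the resulting function $w$ is safe and gives $|e|\le2\varepsilon$. It does not depend on $d$, so $u(t)=w(t+\tau)$ is admissible for every $\tau$.

*Upper bound for short delays.* Choose $\nu>0$ so small that $|c|<k-3\nu$ and Assumption 3 still holds with $k-5\nu$ in place of $k$. Let $\phi$ be a nonincreasing Lipschitz function with $\phi(0)=c$ and $\phi(s)=\mp(k-3\nu)$ for $\pm s\ge1$. With zero input history, use
$$
u=-U'\operatorname{sat}(S/\nu),\qquad S=x_2-\phi(eU'/M'),\qquad U'=\min\{U,\ \nu/(C_1\tau)\}.
$$
Fix $M'$ so that, in $X$, the time derivative of the $\phi$ term has modulus at most $\frac12U'\min_Xg_\pm$. Then fix $C_1$ so that $|\dot S|\le C_1U'$ for $U'\ge1$. For large $U'$, the derivative $\dot S$ has the sign of $w$ whenever $|w|=U'$.

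The variable $S$ starts at zero and changes by at most $\nu$ in time $\tau$. Hence $|S(t)|\ge2\nu$ implies $w(t)=-U'\operatorname{sign}S(t)$. It follows that $|S|\le2\nu$ and $|x_2|\le k-\nu$.

When $e\ge M'/U'$, we have $x_2\le-k+5\nu$, and so $\dot e<0$ near this boundary. The opposite boundary is symmetric. Thus
$$
|e|\le M'/U'\le C(\tau+1/U) \tag{13}
$$
for small $\tau$ and large $U$. This covers the range $\tau\le(\ln U)/U$.

*Lower bounds.* We use the following observation here and in Theorem 2. Fix a safe controller. Suppose that, at arbitrarily late times $t_0$, every disturbance history has a continuation giving $|e|\ge\varepsilon_0$ within a fixed time. Concatenating such continuations gives one disturbance with $\limsup|e|\ge\varepsilon_0$.

Continue a given history in two ways, by $d=0$ and by $\tilde d=(D_1,0)$, and write $(p,q)=\tilde x-x$. Choose $L$ so that, in the sum norm on $X$, $f_1$ is $L$-Lipschitz and $f_2(\cdot,w)$ is $LU$-Lipschitz for $|w|\le U$ and $U\ge1$. Put $N=|p|+|q|$. Then $\dot p\ge D_1-LN$. Consequently,
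$$
N\le\frac{D_1}{2L}\ \text{ on }[t_0,t_0+T]\quad\Longrightarrow\quad
\max\{|e|,|\tilde e|\}(t_0+T)\ge\frac{D_1T}{4}. \tag{14}
$$

Both states move with speed $O(U)$. Hence (14) applies with $T$ a fixed multiple of $1/U$, whatever the delay.

On $[t_0,t_0+\tau]$ the two inputs coincide, so $\dot N\le D_1+2LUN$. Therefore
$$
N(t_0+t)\le\frac{D_1}{2LU}\,e^{2LUt},
$$
and (14) also applies with $T=\min\{\tau,(\ln U)/(2LU)\}$. The two bounds give the left side of (12). ∎

Neither (13) nor (14) uses regeneration. In particular, $E(0,U)$ is of order $1/U$ for every plant satisfying Assumptions 1–3.

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that either

(i) some reference level is cooperative, or

(ii) all reference levels are unimodal and $D_1>D^*$.

Then there is $c_3>0$ such that $E(\tau,U)\ge c_3\min\{\tau,1\}$ for all $\tau>0$ and $U>0$.

*Proof.* Fix a safe controller. All constants are independent of the controller, $\tau$ and $U$.

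(i) Let $y$ be the cooperative level. For small $\varepsilon_1$, the coordinates $(x_1,z)$ map the strip $\{|x_1-y|\le\varepsilon_1\}\times J$ into a fixed compact rectangle on which Definition 1 applies. There the system reads
$$
\dot x_1=F(x_1,z)+d_1,\qquad
\dot z=G_+w^+-G_-w^-+R(x_1,z,w)+d_1\partial_1Z+d_2\partial_2Z .
$$
Here $\partial_zF>0$, and $F,R$ are $L$-Lipschitz in the state, uniformly in $w$. Choose $\nu\in(0,D_1]$ and $\mu>0$ with
$$
\nu\,\partial_1Z+D_2\,\partial_2Z\ge2\mu
$$
on the rectangle. Reduce $\varepsilon_1$ so that $2L\varepsilon_1\le\min\{\mu,\nu/2\}$.

Choose $T_0>0$ so that $y_d$ moves by at most $\varepsilon_1/4$ in time $T_0$, and put $T=\min\{\tau,T_0\}$. Take $t_0$ with $|y_d(t_0)-y|\le\varepsilon_1/4$. Continue the disturbance by $d=0$ and by $\tilde d=(\nu,D_2)$. The two inputs coincide on $[t_0,t_0+T]$.

If either solution leaves the strip in this interval, its error reaches $\varepsilon_1/2$. Otherwise, the differences $p=\tilde x_1-x_1$ and $q=\tilde z-z$ satisfy $|p|\le2\varepsilon_1$ and
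$$
\dot p=a_{12}q+m_1,\qquad \dot q=a_{21}p+a_{22}q+m_2 .
$$
The coefficients are bounded and measurable, with $a_{12},a_{21}\ge0$, $m_1\ge\nu/2$ and $m_2\ge\mu$. Indeed, $a_{21}$ comes from the $x_1$-derivatives of $G_+w^+$ and $-G_-w^-$. The dependence of $F$ and $R$ on $x_1$ is absorbed in $m_1$ and $m_2$.

This linear system is cooperative, has nonnegative forcing, and starts at zero. Hence $p,q\ge0$, and $p(t_0+T)\ge\nu T/2$. In either case, one error reaches $\min\{\varepsilon_1/2,\nu T/4\}$.

(ii) Choose $(y,v)\in\Omega$ with $D(\mathcal P^*(y);y,v)<D_1$. Use $z$ and $H$ from the proof of Lemma 3. The compact sets
$$
Q_\delta=\{(a,b)\in J^2:a\le b,\ \Delta(a,b)\le\delta\}
$$
depend continuously on $\delta$, and $Q_{\Delta^*}$ is the closure of $\mathcal P^*(y)$. By (5), there are $\Delta_1>\Delta_0>\Delta^*$ and $m>0$ such that no probability measure on $Q_{\Delta_1}$ satisfies both
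$$
\int f_1(y,b)-v\ge D_1-m,\qquad v-\int f_1(y,a)\ge D_1-m . \tag{15}
$$

Let $T=\min\{\tau/2,T_0\}$, where $T_0$ and $\gamma$ are small constants fixed below. Take $t_0$ such that $(y_d,\dot y_d)(t_0)$ is within $T_0$ of $(y,v)$. Suppose, for a contradiction, that every continuation of some disturbance history gives $|e|\le\gamma T$ on $[t_0,t_0+2T]$. On this interval all continuations receive the same input, and $|x_1-y|=O(T_0)$.

Let $x,\tilde x$ correspond to $d=(D_1,0)$ and $\tilde d=(-D_1,0)$. Put
$$
a=\min\{x_2,\tilde x_2\},\qquad b=\max\{x_2,\tilde x_2\},\qquad\delta=\Delta(a,b).
$$
Integrate the two error equations over $[t_0,t_0+T]$. Up to $O(\gamma+T_0)$, the means of $f_1(y,x_2)-v$ and $f_1(y,\tilde x_2)-v$ are $-D_1$ and $D_1$. Since $f_1(y,\cdot)$ is increasing, the time distribution of $(a,b)$ satisfies (15) for small $\gamma$ and $T_0$. Hence $\delta(t_1)>\Delta_1$ at some $t_1\le t_0+T$. From $t_1$ on, replace both disturbances by zero.

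If $a<b$ and $H(a)=H(b)$, then $\Delta(a,b)\le\Delta^*$. Thus, on the compact connected set $\{\Delta\ge\Delta_0\}$, the difference $H(a)-H(b)$ has a constant sign $\varsigma$ and modulus at least some $2\mu>0$. Each solution satisfies
$$
\dot z=w^+-H(z)w^-+O(T_0|w|+1).
$$
Choose $\varkappa>0$ with $\varkappa\max H\le\mu$ and $\varkappa\Delta(-k,k)<(\Delta_1-\Delta_0)/2$. While $\delta\ge\Delta_0$, and for small $T_0$,
$$
\frac{d}{dt}\big(\varsigma\delta+\varkappa z(a)\big)\ge\varkappa w^++\mu w^--CT_0|w|-C\ge-C .
$$
Reduce $T_0$ so that $2CT_0<(\Delta_1-\Delta_0)/2$. On any subinterval where $\delta\ge\Delta_0$, the quantity $\varsigma\delta$ then decreases by less than $\Delta_1-\Delta_0$.

If $\varsigma=-1$, then $\delta$ cannot rise from $\Delta_0$ to $\Delta_1$. This contradicts $\delta(t_0)=0$ and $\delta(t_1)>\Delta_1$.

If $\varsigma=1$, then $\delta>\Delta_0$ on $[t_1,t_1+T]$. There $\tilde x_2-x_2$ keeps its sign and is bounded away from zero, while $|\tilde x_1-x_1|\le2\gamma T$. Since $\partial_2f_1$ has a positive minimum on $X$, the difference $\tilde x_1-x_1$ changes by at least $(c_4-2L\gamma T)T$, with $c_4>0$ independent of $\gamma$. For small $\gamma$ this exceeds $4\gamma T$, again a contradiction. Hence $E(\tau,U)\ge\gamma T$. ∎

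The next result explains why higher orders are not considered.

**Proposition 1.** Consider a pure-feedback system of order $n\ge3$ whose first two equations are
$$
\dot x_1=f_1(x_1,x_2)+d_1,\qquad \dot x_2=f_2(x_1,x_2,x_3)+d_2,
$$
with $f_1,f_2$ smooth. Let all states be constrained to a bounded box, and let $d_1$ be any measurable function bounded by $D_1>0$. Then the optimal tracking error has a positive lower bound independent of $U$ and of $\tau\ge0$.

*Proof.* In the box, $\dot x_1$ and $\dot x_2$ are bounded independently of the input. Hence (14) applies with a fixed $T>0$. ∎

For a given second-order plant, feasibility can be checked before any input is designed.

a. At each reference level, find the zeros of $\partial_2\rho$ and test (2), which is linear in $\sigma$. The sign tests of Lemma 1 may already decide the case.

b. If all levels are regenerative and unimodal, compute $D^*$ from (5) and (6). For every fixed $\tau>0$, arbitrarily accurate safe tracking is possible when $D_1<D^*$ and impossible when $D_1>D^*$.

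## 5 Analytical Illustration

**Example 1.** Take the plant simulated in [1], and add disturbances as in Assumption 3:
$$
f_1=0.2x_1+10x_2,\qquad f_2=0.6e^{-x_1^4x_2^2}+g(x_2)u+0.4\sin u,\qquad g(x_2)=10+0.5e^{-x_2^2}.
$$
Here $k_{c1}=3.8$, $k=6$ and $y_d=1.5\sin t+\cos t$. Since $\dot y_d-0.2y_d=1.3(\cos t-\sin t)$, we have
$$
D_0=60-1.3\sqrt2\approx58.2 .
$$
The two gains coincide, so Theorem 2 applies. With these disturbances and the true delay, no controller achieves the arbitrary accuracy asserted in [1].

Now subtract from $f_2$ the smooth term
$$
g(x_2)\big(e^{\theta x_1+\mu x_2^2}-1\big)\ln(1+e^{-u}),\qquad\mu>0 .
$$
Then $g_+=g$, $g_-=ge^{\theta x_1+\mu x_2^2}$ and $\rho=-\theta x_1-\mu x_2^2$.

If $\theta\le0$, the coordinate $Z=\int_0^{x_2}d\xi/g(\xi)$ makes every level cooperative. The error remains bounded away from zero.

If $\theta>0$, every level is regenerative by Lemma 1(ii). Every level is also unimodal with $\rho(y,6)=\rho(y,-6)$, so $D^*=D_0$. For every delay and every $D_1<D_0$, an open-loop input therefore achieves error $O((\ln U)/U)$.

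As $\theta,\mu\to0$, the modification changes $\partial f_2/\partial u$ by an arbitrarily small amount, uniformly on $X\times\mathbb R$. Plants with nearly identical gain bounds can thus have opposite answers.

**Example 2.** Keep $f_1$, the constraints and the reference, and take
$$
g_+=1,\qquad g_-=e^{x_1+(x_2-\ell)^2}.
$$
If $|\ell|>6$, every level is cooperative by Lemma 1(i).

If $|\ell|<6$, every level is regenerative and unimodal, with $\Delta(a,b)=b-a$ and $\Delta^*=2(6-|\ell|)$. The set $\mathcal P^*(y)$ is convex and $f_1$ is affine, so one pair suffices in (5). This gives
$$
D^*=60-\max\{10|\ell|,\ 1.3\sqrt2\}.
$$
For $\ell=3$, every positive delay, however short, lowers the critical disturbance bound from about $58.2$ to $30$. A longer delay does not lower it further.

## 6 Conclusion

For the second-order constrained plants of Assumptions 1–3, the possibility of removing the effect of an input delay depends on the asymptotic gains for positive and negative inputs. The reduction to strict-feedback form discards this information. A cooperative reference level forces a positive error. If all levels are regenerative and the unmatched disturbance is below a positive bound, any fixed delay costs exactly a factor of order $\ln U$, and the optimal order needs no measurements. For unimodal gain ratios the critical bound is $D^*$.

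The results do not decide the equality $D_1=D^*$, the degenerate cases left out of Lemma 1(iii), or the exact bound for gain ratios with several extrema. The design also needs the gains $g_\pm$, and it remains open whether they can be learned safely to the required precision.

## References

[1] J. Wu and T. Wang, "Adaptive fuzzy tracking control for nonlinear state constrained pure-feedback systems with input delay via dynamic surface technique," arXiv:2310.16060, 2023.

[2] S. S. Ge and C. Wang, "Adaptive NN control of uncertain nonlinear pure-feedback systems," *Automatica*, vol. 38, 2002.

[3] Y.-J. Liu and S. Tong, "Barrier Lyapunov functions-based adaptive control for a class of nonlinear pure-feedback systems with full state constraints," *Automatica*, vol. 64, 2016.

[4] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

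[5] M. Krstic, *Delay Compensation for Nonlinear, Adaptive, and PDE Systems*. Birkhäuser, 2009.

[6] L. Mirkin and N. Raskin, "Every stabilizing dead-time controller has an observer–predictor-based structure," *Automatica*, vol. 39, 2003.

[7] A. K. Kiss, E. Daş, T. G. Molnar, and A. D. Ames, "Integral control barrier functions with input delay: Prediction, feasibility, and robustness," arXiv:2603.24566, 2026.

[8] T. Berger, L. N. Bikas, J. Hachmeister, and G. A. Rovithakis, "Prescribed performance control of uncertain higher relative degree nonlinear systems in the presence of delays," arXiv:2509.08601, 2025.

[9] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[10] B. Shapiro and B. T. Zinn, "High-frequency nonlinear vibrational control," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[11] B. Lehman, J. Bentsman, S. Verduyn Lunel, and E. I. Verriest, "Vibrational control of nonlinear time lag systems with bounded delay: Averaging theory, stabilizability, and transient behavior," *IEEE Trans. Autom. Control*, vol. 39, 1994.

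[12] J. G. Lee, T. B. Burghi, and R. Sepulchre, "Open-loop contraction design," arXiv:2209.04440, 2022.

[13] X. Cheng, Y. Tan, and I. Mareels, "Robustness of vibrational control in the presence of additive disturbances," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[14] W. Wang, Y. Tan, and Y. Pu, "Model-free output tracking of nonlinear systems via high-frequency dither," arXiv:2611.36968, 2026.

[15] E. H. Armstrong, "Some recent developments of regenerative circuits," *Proc. IRE*, vol. 10, 1922.

[16] A. Agrachev, Y. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," *ESAIM Control Optim. Calc. Var.*, vol. 22, 2016.

[17] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[18] J. C. Willems, "Dissipative dynamical systems, part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[19] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.
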